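# A short proof of the representer theorem for kernel sum-of-squares prediction bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Allain, Da Veiga and Staber (2025) learn conformal prediction bands by optimizing jointly over a regression function and a positive operator. Their main theorem states that this problem has a unique solution of an explicit finite-dimensional form, and its proof builds on the general theory of kernel sum-of-squares (SoS) models. We give a direct proof that uses no earlier representer theorem, no eigenvalue inequality and no duality. First, in a suitable orthonormal basis, the announced form is obtained by deleting matrix entries. Second, uniqueness follows from averaging two solutions and shrinking their residuals, even when the objective does not depend on the regression function. The proof covers the whole stated range of hyperparameters. It also makes explicit a non-degeneracy condition, automatic for the kernels of the original paper, without which the regression function need not be unique.

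## 1 Introduction

A regression model used for decisions should report how far its predictions can be trusted. Split conformal prediction (CP) (Papadopoulos et al., 2002) supplies intervals with finite-sample marginal coverage, but in its basic form their width is the same everywhere. To let the width follow the noise, one has to learn a non-negative scaling function.

Kernel SoS models (Marteau-Ferey et al., 2020) suit this task, since they are non-negative by construction and linear in their parameter. Liang (2022) and Fan et al. (2023) applied them to prediction bands. Allain et al. (2025) then proposed a more general learning problem within split CP, and later studied asymmetric bands (Allain et al., 2026). Their algorithm rests on a representer theorem, Theorem 2 of the 2025 paper, which is the subject of this note.

**Outline and contributions.** Section 2 fixes notation and reviews earlier results. Section 3 states the theorem and explains what is simplified, and Section 4 examines its uniqueness claim. Complete proofs are in Appendix A. The contributions are the following:

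- We prove the theorem from the entrywise formulas for two norms, finite-dimensional compactness and the parallelogram law.
- We obtain uniqueness of the regression function by a short scaling argument. It applies to the setting $a=0$ recommended by Allain et al., where strict convexity of the objective is unavailable.
- We determine, for data that can be interpolated, when uniqueness holds in the whole space, and we give a counterexample for degenerate kernels.

## 2 Prediction bands and kernel sum-of-squares

### 2.1 Rescaled conformal scores

Fix a pre-training sample $(X_i,Y_i)_{i=1}^n$ in $\mathcal X\times\mathbb R$. It is used to learn a regression function $m$ and a function $f\ge0$. Calibrating the score $|Y-m(X)|/\sqrt{f(X)}$ on a second sample gives a quantile $\widehat q$ and the band $m(x)\pm\widehat q\sqrt{f(x)}$. Only the learning step concerns us, so everything below is deterministic.

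### 2.2 Kernel sum-of-squares

**Notation.** Let $\mathcal H^m$ and $\mathcal H^f$ be real reproducing kernel Hilbert spaces, with kernels $k^m,k^f$ and kernel matrices $\mathbf K^m,\mathbf K^f$ on the sample. Let $\phi:\mathcal X\to\mathcal H^f$ satisfy $\langle\phi(x),\phi(x')\rangle=k^f(x,x')$. A bounded self-adjoint positive semidefinite (PSD) operator $\mathcal A$ on $\mathcal H^f$ defines the function
$$f_{\mathcal A}(x)=\langle\phi(x),\mathcal A\phi(x)\rangle\ge0 .$$
In any orthonormal basis $(e_j)$, with entries $A_{jl}=\langle e_j,\mathcal Ae_l\rangle$, its nuclear and Frobenius norms are given by
$$\|\mathcal A\|_\star=\sum_jA_{jj},\qquad\|\mathcal A\|_F^2=\sum_{j,l}A_{jl}^2. \tag{1}$$
These sums have non-negative terms, may be infinite, and do not depend on the basis (Reed and Simon, 1980, Section VI.6).

As in Allain et al. (2025), let $\mathbf K^f=\mathbf V^\top\mathbf V$ be the Cholesky factorization and set
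$$\boldsymbol\Phi(x)=\mathbf V^{-\top}\big(k^f(X_i,x)\big)_{i=1}^n .$$
This definition presupposes that $\mathbf K^f$ is invertible, which we assume as well.

**Earlier representer theorems.** The classical theorem for functions is proved by projecting onto the span of the data (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001). Abernethy et al. (2009) extended it to operators with spectral penalties, and Wong and Zhang (2017) to positive covariance operators. We recall the kernel SoS version for comparison only.

**Theorem 1 (Marteau-Ferey et al., 2020).** *Let $L:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and bounded below, and let $\lambda_1\ge0$, $\lambda_2>0$. Over PSD operators, the functional*
$$L\big(f_{\mathcal A}(X_1),\dots,f_{\mathcal A}(X_n)\big)+\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_F^2$$
*has a minimizer $\sum_{i,j}B_{ij}\,\phi(X_i)\otimes\phi(X_j)$ with $\mathbf B\succeq0$. The minimizer is unique if $L$ is convex and the minimum is finite.*

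Its authors derive it from a result on general spectral regularizers. In a separate proposition, they pass from $\mathbf B$ to a matrix $\mathbf A$ acting on the features $\boldsymbol\Phi$. We keep their convention that an $n\times n$ matrix $\mathbf A\succeq0$ *represents* the operator with coefficients $\mathbf B=\mathbf V^{-1}\mathbf A\mathbf V^{-\top}$.

Muzellec et al. (2021) prove an analogue of Theorem 1 for matrix-valued functions. Liang (2022) reduces a joint problem in $(m,\mathcal A)$ to a semidefinite program, with a penalty on the norm of $m$ and no Frobenius term.

## 3 A direct representer theorem for prediction bands

### 3.1 The learning problem and its solution

Allain et al. (2025) minimize, over $m\in\mathcal H^m$ and PSD operators $\mathcal A$, the cost
$$J(m,\mathcal A)=\frac an\sum_{i=1}^n\big(Y_i-m(X_i)\big)^2+\frac bn\sum_{i=1}^nf_{\mathcal A}(X_i)+\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_F^2 \tag{2}$$
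subject to
$$f_{\mathcal A}(X_i)\ge\big(Y_i-m(X_i)\big)^2\quad(1\le i\le n),\qquad\|m\|_{\mathcal H^m}^2\le s. \tag{3}$$
The nuclear norm term is omitted when $\lambda_1=0$. We call $h\in\mathcal H^m$ an *interpolant* if $h(X_i)=Y_i$ for all $i$. No bound on its norm is required.

**Theorem 2 (Representer theorem).** *Let $a,b,s,\lambda_1\ge0$ and $\lambda_2>0$.*

1. *Problem (2)–(3) has a solution $(m^\star,\mathcal A^\star)$ of the form*
$$m^\star(x)=\sum_{i=1}^n\gamma_i^\star k^m(X_i,x),\qquad f_{\mathcal A^\star}(x)=\boldsymbol\Phi(x)^\top\mathbf A^\star\boldsymbol\Phi(x), \tag{4}$$
*where $\boldsymbol\gamma^\star\in\mathbb R^n$ and the $n\times n$ matrix $\mathbf A^\star\succeq0$ represents $\mathcal A^\star$.*
2. *All solutions have the same operator $\mathcal A^\star$.*
3. *If $\mathbf K^m$ is invertible, exactly one solution has the form (4). The same is true for singular $\mathbf K^m$, provided that $a>0$ or an interpolant exists.*

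The proof is in Appendix A.1.

**Remark 1.** The original statement does not mention the rank of $\mathbf K^m$. Invertibility of $\mathbf K^f$ forces the $X_i$ to be distinct. Hence $\mathbf K^m$ is invertible for every strictly positive definite kernel, including the Matérn kernel used in all experiments of Allain et al. (see Wendland, 2004). For arbitrary kernels, the proviso in part 3 cannot be dropped, as Section 4.2 shows.

### 3.2 What is simplified

**One truncation.** To reach (4) from Theorem 1, three ingredients are needed: that theorem, the proposition converting $\mathbf B$ into $\mathbf A$, and a further argument for the unknown $m$. Here a single operation replaces all three.

The entries of $\boldsymbol\Phi(x)$ are the first $n$ coordinates of $\phi(x)$ in an orthonormal basis, and the other coordinates vanish on the sample. The data therefore see only the top-left $n\times n$ block of $\mathcal A$, and this block is already the matrix $\mathbf A$. Deleting the other entries removes non-negative terms from (1), so no spectra have to be compared. Since $m$ is projected at the same time, one compactness argument serves both unknowns.

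**One rescaling.** The uniqueness clause of Theorem 1 concerns only the operator. For $a=0$, the function $m$ does not even appear in (2). However, two different optimal functions have a midpoint strictly inside the norm ball. From there, all residuals can be multiplied by some $t<1$ and the operator by $t^2$. This lowers the cost unless it is already zero.

**Origin of the ideas.** The truncation is the compression of an operator to the span of the data, written in coordinates. That idea belongs to the operator representer theorems of Section 2.2. The basis is the Newton basis of kernel interpolation (Müller and Schaback, 2009; Pazouki and Schaback, 2011), and its orthonormality also underlies the change of variables of Marteau-Ferey et al. (2020). The feasible point in Step 2 is adapted from Liang (2022). The rescaling adapts the familiar uniqueness argument for norm-constrained least squares. The saving comes from working in this basis from the outset, which makes the intermediate results unnecessary.

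## 4 The scope of uniqueness

### 4.1 Uniqueness in the whole space

Theorem 2 gives uniqueness among solutions of the form (4). The same proof tells us whether there are other solutions. Let
$$E=\operatorname{span}\{k^m(X_i,\cdot):1\le i\le n\}.$$

**Proposition 1.** *Suppose that an interpolant exists. Let $h$ be its orthogonal projection onto $E$, and let $s_0=\|h\|_{\mathcal H^m}^2$. If $s\le s_0$, Problem (2)–(3) has exactly one solution. If $s>s_0$, its solutions are the pairs $(h+g,0)$ with $g\perp E$ and $\|g\|_{\mathcal H^m}^2\le s-s_0$.*

The proof is in Appendix A.2.

**Remark 2.** Allain et al. take $s$ to be the squared norm of a Gaussian process estimate. Suppose that this process is centered, has noise variance $\sigma^2$ and is fitted on the same sample, and that $\mathbf K^m$ is invertible. Diagonalizing $\mathbf K^m$ gives
$$s=\mathbf Y^\top\mathbf K^m(\mathbf K^m+\sigma^2\mathbf I_n)^{-2}\mathbf Y\le\mathbf Y^\top(\mathbf K^m)^{-1}\mathbf Y=s_0 .$$
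With this tuning, the solution is thus unique in the whole space.

### 4.2 A degenerate example

Take $\mathcal X=\mathbb R$, $k^m(x,x')=xx'$ and $k^f(x,x')=1+xx'$. Let the observations be $(X_1,Y_1)=(0,1)$ and $(X_2,Y_2)=(1,0)$, and let $a=b=0$ and $s=\lambda_1=\lambda_2=1$. Then $\mathbf K^f$ is invertible, $\mathcal H^f$ has dimension two, and $\boldsymbol\Phi(x)=(1,x)^\top$.

Every $m\in\mathcal H^m$ vanishes at $0$. The first constraint therefore reads $A_{11}\ge1$, which gives $J\ge A_{11}+A_{11}^2\ge2$. The matrix $\mathbf A=\operatorname{diag}(1,0)$ has cost $2$ and gives $f\equiv1$. It is feasible together with $m(x)=cx=c\,k^m(X_2,x)$ for every $c\in[-1,1]$. Hence infinitely many solutions have the form (4).

## 5 Limitations

- The proof relies on the formulas (1). It does not cover the general spectral regularizers of Marteau-Ferey et al. (2020), which Problem (2)–(3) does not involve.
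- The comparison in Section 3.2 concerns logical dependencies, as described in the main texts of the cited papers. We did not have access to the proofs in their appendices, so it is not a line-by-line comparison.
- The dual formulation and the local coverage bounds of Allain et al. (2025) are separate results and are not revisited here.

## 6 Conclusion

In the orthonormal basis attached to the Cholesky features, the representer theorem for kernel SoS prediction bands amounts to keeping one block of a matrix. Existence is then a finite-dimensional fact, and uniqueness follows from a midpoint and a rescaling. The same argument shows that, with a Gaussian process choice of $s$, the finite-dimensional solution is the only solution of the original problem.

## References

- J. Abernethy, F. Bach, T. Evgeniou and J.-P. Vert. A new approach to collaborative filtering: operator estimation with spectral regularization. *JMLR*, 10, 2009.
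- L. Allain, S. Da Veiga and B. Staber. Scalable and adaptive prediction bands with kernel sum-of-squares. *NeurIPS*, 2025. arXiv:2505.21039.
- L. Allain, S. Da Veiga and B. Staber. Asymmetric conformal prediction with penalized kernel sum-of-squares. arXiv:2601.22834, 2026.
- J. Fan, J. Ge and D. Mukherjee. UTOPIA: universally trainable optimal prediction intervals aggregation. arXiv:2306.16549, 2023.
- G. Kimeldorf and G. Wahba. Some results on Tchebycheffian spline functions. *J. Math. Anal. Appl.*, 33, 1971.
- T. Liang. Universal prediction band via semi-definite programming. *J. R. Stat. Soc. B*, 84, 2022. arXiv:2103.17203.
- U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020. arXiv:2007.03926.
- S. Müller and R. Schaback. A Newton basis for kernel spaces. *J. Approx. Theory*, 161, 2009.
- B. Muzellec, F. Bach and A. Rudi. Learning PSD-valued functions using kernel sums-of-squares. arXiv:2111.11306, 2021.
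- H. Papadopoulos, K. Proedrou, V. Vovk and A. Gammerman. Inductive confidence machines for regression. *ECML*, 2002.
- M. Pazouki and R. Schaback. Bases for kernel-based spaces. *J. Comput. Appl. Math.*, 236, 2011.
- M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, 1980.
- B. Schölkopf, R. Herbrich and A. Smola. A generalized representer theorem. *COLT*, 2001.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.
- R. K. W. Wong and X. Zhang. Nonparametric operator-regularized covariance function estimation for functional data. arXiv:1701.06263, 2017.

## A Proofs

### A.1 Representer theorem

Recall that $E=\operatorname{span}\{k^m(X_i,\cdot)\}$. By the reproducing property, a function in $\mathcal H^m$ is orthogonal to $E$ if and only if it vanishes at every $X_i$.

**Step 1: truncation.** For $j\le n$, put $e_j=\sum_i(\mathbf V^{-1})_{ij}\,\phi(X_i)$. These vectors have Gram matrix $\mathbf V^{-\top}\mathbf K^f\mathbf V^{-1}=\mathbf I_n$, have the same span as the $\phi(X_i)$, and satisfy $\langle e_j,\phi(x)\rangle=\boldsymbol\Phi(x)_j$. Complete them to an orthonormal basis of $\mathcal H^f$.

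The operator represented by $\mathbf A\succeq0$ is $\sum_{j,l\le n}A_{jl}\,e_j\otimes e_l$. Its matrix is $\mathbf A$ padded with zeros, and its function is $\boldsymbol\Phi(x)^\top\mathbf A\boldsymbol\Phi(x)$. Thus a pair $(m,\mathcal A)$ has the form (4) exactly when $m\in E$ and $\mathcal A$ vanishes outside its top-left $n\times n$ block.

Given any feasible pair, project $m$ orthogonally onto $E$ and set all entries of $\mathcal A$ outside this block to zero. The block is PSD because $\mathcal A$ is. The values $m(X_i)$ do not change. Neither do the values $f_{\mathcal A}(X_i)$, since $\phi(X_i)\in\operatorname{span}(e_1,\dots,e_n)$. The norm of $m$ does not increase, and the sums (1) only lose non-negative terms. We obtain a feasible pair of the form (4) whose cost is no larger.

**Step 2: existence.** The pair $m=0$, $\mathbf A=c\mathbf I_n$ is feasible for large $c$, because it gives $f_{\mathcal A}(X_i)=c\,k^f(X_i,X_i)$ and $k^f(X_i,X_i)>0$. Let $J_0<\infty$ be its cost.

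The feasible pairs of the form (4) with cost at most $J_0$ make up a non-empty closed subset of the finite-dimensional space $E\times\mathbb R^{n\times n}$. This set is bounded, since $\|m\|^2\le s$ and $\lambda_2\|\mathbf A\|_F^2\le J_0$. The continuous function $J$ therefore attains a minimum $J^\star\ge0$ on it. By Step 1, $J^\star$ is the minimum over all feasible pairs. This proves part 1.

**Step 3: uniqueness.** Let $(m_0,\mathcal A_0)$ and $(m_1,\mathcal A_1)$ be any two solutions. Their midpoint $(m,\mathcal A)$ is feasible because the constraints are convex. The two middle terms of (2) are linear in $\mathcal A$, so the parallelogram law gives
$$J^\star\le J(m,\mathcal A)=J^\star-\frac a{4n}\sum_{i=1}^n\big(m_0(X_i)-m_1(X_i)\big)^2-\frac{\lambda_2}4\|\mathcal A_0-\mathcal A_1\|_F^2 .$$
Hence $\mathcal A_0=\mathcal A_1=\mathcal A$, which proves part 2. If $a>0$, it also follows that $m_0$ and $m_1$ agree on the sample.

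Suppose instead that an interpolant $h$ exists. This is the case when $\mathbf K^m$ is invertible, by taking the element of $E$ with coefficients $(\mathbf K^m)^{-1}\mathbf Y$. If $m_0\ne m_1$, then
$$\|m\|^2\le s-\tfrac14\|m_0-m_1\|^2<s .$$
For $t\in(0,1)$ close to $1$, the pair
$$\big(tm+(1-t)h,\ t^2\mathcal A\big)$$
is then feasible: the norm constraint holds by continuity, and both sides of the other constraints in (3) are multiplied by $t^2$. Each term of (2) is multiplied by $t^2$ or $t^4$, so $J^\star\le t^2J^\star$. Thus $J^\star=0$, which forces $\mathcal A=0$, and (3) gives $m_0(X_i)=Y_i=m_1(X_i)$ for all $i$.

Under either hypothesis, $m_0-m_1$ vanishes on the sample and is therefore orthogonal to $E$. If both solutions have the form (4), it also belongs to $E$, so $m_0=m_1$. This proves part 3. ∎

### A.2 Uniqueness in the whole space

The interpolants are exactly the functions $h+g$ with $g\perp E$, and $\|h+g\|^2=s_0+\|g\|^2$.

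If there are two distinct solutions, Step 3 shows that the midpoint $m$ of their regression functions is an interpolant with $\|m\|^2<s$. Hence $s_0<s$. Together with existence, this proves the first claim.

If $s>s_0$, the pair $(h,0)$ is feasible and has cost zero, so the solutions are the feasible pairs of cost zero. By (2) and (3), these are the pairs in which $\mathcal A=0$ and $m$ is an interpolant with $\|m\|^2\le s$. This proves the second claim. ∎
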